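# On Graph Reconstruction Below the Rate 1/n: Exceptional Nodes and Distribution-Dependent Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph reconstruction, a rule predicting links from node features is learned from the $n(n-1)/2$ labelled pairs of a training graph. Papa, Bellet and Clémençon (2016) proved that empirical risk minimization over a VC class learns at the rate $\log n/n$ for every distribution. We strengthen their theorem under the same hypotheses: outside a set of nodes of probability $O(\log n/n)$, the minimizer achieves the rate of $n^2$ *independent* pairs, which can be as fast as $\log n/n^2$. For a trimmed version of the minimizer, we replace the remainder $\log n/n$ by the minimax risk of the problem at hand with about $n/\log n$ nodes. This holds for every VC class and every distribution. We also determine the minimax exponents, which fill the interval $[1,2]$, under a noise condition and a condition on degrees.

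## 1 Introduction

A graph on $n$ nodes supplies about $n^2/2$ labelled pairs, built from only $n$ independent feature vectors. Which of these two numbers governs the difficulty of predicting links between new nodes?

Biau and Bleakley (2006) obtained a rate of order $n^{-1/2}$ for empirical risk minimization (ERM). Building on the study of $U$-processes by Clémençon et al. (2008), Papa et al. (2016, Theorem 1) showed that a minimizer $\widehat g_n$ over a class $\mathcal G$ of VC dimension $V$ satisfies, with probability at least $1-\delta$,

$$\mathcal R(\widehat g_n)-\mathcal R^*\le 2\Big(\inf_{g\in\mathcal G}\mathcal R(g)-\mathcal R^*\Big)+C\,\frac{V\log(n/\delta)}{n}.\tag{1}$$

Wang et al. (2018) extended this analysis to partially observed graphs. These arguments bound the degenerate terms of a Hoeffding decomposition uniformly over the class, and so cannot go below $1/n$.

Recent distribution-free results give the optimal risk for i.i.d. classification (Mathiasen et al., 2026) and characterize learnability and uniform estimation on product spaces (Coregliano and Malliaris, 2024; Holzman et al., 2026). They do not go below $1/n$ either. Rates of order $1/n^2$ are known for smooth pairwise losses under a curvature condition and a small optimal risk (Li and Liu, 2021), a setting that excludes the 0-1 loss.

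The order $1/n$ is unavoidable in the worst case. We identify its cause and obtain the correct rate in the other cases.

- **Exceptional nodes.** With no assumption on the distribution, ERM attains the rate of $n^2$ independent pairs once a set of nodes of probability $O(V\log n/n)$ is put aside (Theorem 1). Inequality (1) is a corollary.
- **Optimality for each problem.** For a trimmed version of ERM, the remainder in (1) can be replaced by a minimax risk attached to the actual class, node distribution and noise level, at a sample size of order $n/(V\log n)$ (Theorem 4). Again, no assumption on the distribution is needed.
- **Explicit rates.** We compute the minimax rates, up to logarithms, on a two-parameter scale whose worst case is (1). A sharp threshold determines when $n$ nodes are worth $n^2$ independent pairs (Theorem 5).

Section 2 fixes the framework, Section 3 states and discusses the results, and Section 4 proves them.

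## 2 Background and Preliminaries

### 2.1 Setup and Notation

The features $X_1,\dots,X_n$ are i.i.d. with law $\mu$ on a standard Borel space $\mathcal X$. Given the features, the labels $e_{i,j}$, $i<j$, are independent Bernoulli variables with means $\eta(X_i,X_j)$. A *kernel* is a symmetric measurable function on $\mathcal X^2$, such as $\eta$. A *rule* is a kernel with values in $\{0,1\}$, and its risk is $\mathcal R(g)=\mathbb P\{g(X_1,X_2)\ne e_{1,2}\}$. The class $\mathcal G$ of rules has VC dimension at most $V$, where $V\ge1$. We assume throughout that the suprema and minimizers considered are measurable.

For a kernel $f$ and a set $A\subset\mathcal X$, write

$$\deg f(x)=\int f(x,y)\,\mu(dy),\qquad \langle f\rangle=\iint f\,d\mu\, d\mu,\qquad \langle f\rangle_A=\iint_{A^c\times A^c}f\,d\mu\, d\mu .$$

Let $g^*$ be a Bayes rule, $\mathcal R^*$ its risk, $w=|2\eta-1|$ the margin, and $D_g=\mathbb I\{g\ne g^*\}$ the *error graph* of $g$. Set

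$$\Lambda(g)=\mathcal R(g)-\mathcal R^*=\langle wD_g\rangle,\qquad \Lambda_A(g)=\langle wD_g\rangle_A,\qquad \Lambda^*=\inf_{g\in\mathcal G}\Lambda(g).$$

Thus $\Lambda_A$ is the excess risk on pairs with no endpoint in $A$, and $\Lambda\le\Lambda_A+2\mu(A)$. We also use the distance $d(g,g')=\langle\mathbb I\{g\ne g'\}\rangle$.

For an array $(\phi_{i,j})$ and a set $I\subset\{1,\dots,n\}$ of deleted nodes, let

$$U_I(\phi)=\frac2{n^2}\sum_{i<j,\ i,j\notin I}\phi_{i,j},\qquad U=U_\emptyset .$$

A kernel is identified with the array of its values on the sample. With $\ell_g(i,j)=\mathbb I\{g(X_i,X_j)\ne e_{i,j}\}$, the rule $\widehat g_n$ is any minimizer of $U(\ell_g)$ over $\mathcal G$.

Let $n\ge3$, $\delta\in(0,1)$ and

$$H=V\log n+\log(1/\delta),\qquad b=H/n^2 .$$

We suppose that $H\le n$, since (1) is otherwise void. The letter $C$ denotes universal constants, which may change from line to line.

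### 2.2 The Benchmark of Independent Pairs

The *noise profile* $\Phi(t)=\mathbb P\{w(X_1,X_2)<t\}$ is nondecreasing and left-continuous, so we may define

$$t_n=\max\{t\in(0,1]:t^2\Phi(t)\le b\},\qquad \varepsilon_n=b/t_n .$$

For every distribution, $t_n\Phi(t_n)\le\varepsilon_n$ and $H/n^2\le\varepsilon_n\le\sqrt H/n$. The following standard condition, which is not needed in Theorems 1 and 4, shows what $\varepsilon_n$ represents.

**Assumption 1.** *For some $\alpha\in[0,1]$ and $h\in(0,1]$, we have $\Phi(t)\le(t/h)^{\alpha/(1-\alpha)}$ on $(0,1]$. For $\alpha=1$, this is read as $\Phi(h)=0$.*

Under Assumption 1, $t_n\ge h\,b^{(1-\alpha)/(2-\alpha)}$. Hence

$$\varepsilon_n\le h^{-1}b^{1/(2-\alpha)},\qquad \varepsilon_n/t_n\le h^{-2}b^{\alpha/(2-\alpha)}.\tag{2}$$

The first expression is the classical fast rate for a sample of $n^2$ independent observations (Tsybakov, 2004; Massart and Nédélec, 2006).

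## 3 Reconstruction at Rates Faster than 1/n

### 3.1 Dependence Affects Only a Few Nodes

For $t\in(0,1]$, let $F_{g,t}=\max(w,t)D_g$ and $N_t=t\,\mathbb I\{w<t\}$.

**Theorem 1.** (EXCEPTIONAL NODES) *Fix $t\in(0,1]$. For every distribution, with probability at least $1-\delta$, there is a set $A\subset\mathcal X$ with $\mu(A)\le CH/n$ such that*

$$\Lambda_A(\widehat g_n)\le\langle F_{\widehat g_n,t}\rangle_A\le\frac54\inf_{g\in\mathcal G}U(wD_g)+3U(N_t)+\frac{CH}{n^2t}.\tag{3}$$

*For $t=t_n$, the expectation of the right-hand side is at most $\frac54\Lambda^*+C\varepsilon_n$.*

Three comments are in order.

- The theorem contains (1). Take $t=\sqrt H/n$, so that the last two terms of (3) are at most $C\sqrt H/n$. For a fixed $g$ with $\Lambda(g)\le\Lambda^*+1/n$, Bernstein's inequality for $U$-statistics (Hoeffding, 1963) gives $U(wD_g)\le\frac32\Lambda(g)+CH/n$ with probability $1-\delta$. It remains to add $2\mu(A)$ and rescale $\delta$.
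- If $g^*\in\mathcal G$ and $w\ge h$, the choice $t=h$ gives $\Lambda_A(\widehat g_n)\le CH/(hn^2)$ with probability $1-\delta$. For fixed $h$, this gains a factor $n$ over (1).
- The exceptional set cannot be avoided. Theorem 5(ii) with $\alpha=1$ and $\gamma=0$ shows that its probability must be allowed to reach the order $V/n$.

The proof does not use the Hoeffding decomposition. Its main ingredient is a one-sided comparison between a $U$-process and its mean, accurate at the scale $1/n^2$.

**Lemma 2.** (UNIFORM LOWER TAIL) *Fix a kernel $W$ with values in $[0,1]$. With probability at least $1-\delta$, for all $g\in\mathcal G$ and all $I$, there is a set $A$ such that*

$$\mu(A)\le C\,\frac{H+|I|}n,\qquad \langle WD_g\rangle_A\le1.2\,U_I(WD_g)+C\,\frac{H+|I|}{n^2}.$$

The randomness of the labels is treated separately.

**Lemma 3.** (LABEL NOISE) *Fix a rule $g_0$ and $\lambda>0$. With probability at least $1-\delta$, for all $g\in\mathcal G$ and all $I$,*

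$$\big|U_I(\ell_g-\ell_{g_0})-U_I(wD_g-wD_{g_0})\big|\le\frac\lambda2U_I(\mathbb I\{g\ne g_0\})+C\,\frac{H+|I|}{\lambda n^2}.$$

### 3.2 A Remainder Adapted to Every Problem

One atypical node can inflate the right-hand side of (3) by $1/n$. To obtain a deterministic bound with high confidence, we let the learner delete nodes. For an integer $k\ge0$ and $l\in\{1,2\}$, define

$$\Psi_l(g)=\max_{g'\in\mathcal G}\ \min_{|I|\le k}\ \max_{|J|\le lk}\ U_{I\cup J}(\ell_g-\ell_{g'}),$$

and let $\widetilde g_n$ minimize $\Psi_1+\Psi_2$ over $\mathcal G$. For $k=0$, this is ERM. Min-max comparisons of this type come from robust learning (Audibert and Catoni, 2011; Lecué and Lerasle, 2020). We use two deletion budgets in order to keep the leading constant 2 of (1).

We now define the difficulty of a given problem $(\mathcal G,\mu,\eta)$. For $\kappa\ge1$, let $\mathcal N$ be the set of link functions $\eta'$ whose noise profile is at most $\kappa\Phi$ on $(0,1]$, and for which the approximation error of $\mathcal G$ is at most $2\Lambda^*$. The class and the node distribution stay fixed. Let

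$$\mathcal M_m=\sup_{\eta_1,\eta_2\in\mathcal N}\ \inf_{\bar g}\ \max_{j=1,2}\ \mathbb E_{\eta_j}\Lambda_{\eta_j}(\bar g).$$

Here $\Lambda_{\eta_j}$ is the excess risk under $\eta_j$, and $\bar g$ ranges over all procedures, possibly randomized or improper, trained on a graph with $m$ nodes. Such a procedure knows $\mu$ and the two candidates. In particular, $\mathcal M_m$ is a *lower* bound on the minimax risk over $\mathcal N$.

**Theorem 4.** (DISTRIBUTION-DEPENDENT OPTIMALITY) *There are universal constants $C_0,C,c,\kappa$ with the following property. Let $k=\lceil C_0H\rceil$ and $m=\lfloor cn/H\rfloor$. For every distribution, with probability at least $1-\delta$:*

*(i) there is a set $A$ with $\mu(A)\le CH/n$ and*
$$\Lambda_A(\widetilde g_n)\le\langle F_{\widetilde g_n,t_n}\rangle_A\le2\Lambda^*+C\varepsilon_n;$$

*(ii) the full excess risk satisfies*
$$\mathcal R(\widetilde g_n)-\mathcal R^*\le2\Big(\inf_{g\in\mathcal G}\mathcal R(g)-\mathcal R^*\Big)+C\min\Big\{\frac Hn,\ \mathcal M_m\Big\}.$$

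*Both conclusions persist if an adversary who sees the data alters the features and incident labels of at most $H$ nodes.*

To interpret (ii), fix any $\mathcal G$ and $\mu$, and consider the model defined by $\Lambda^*=0$ and $\Phi\le\bar\Phi$. The rule $\widetilde g_n$ knows neither $\mu$ nor $\bar\Phi$. Yet its excess risk is at most a constant times the minimax risk, with $m$ nodes and known $\mu$, of the model with envelope $\kappa\bar\Phi$. The two models coincide under a hard margin, and also when the noise is unrestricted.

### 3.3 On Hubs and the Noise Condition

By Theorem 1, the rate can be worse than $\varepsilon_n$ only if errors concentrate around a few nodes, which we call hubs. The next condition quantifies this.

**Assumption 2.** *For some $\gamma\in[0,1)$ and $B\ge1$, every $g\in\mathcal G$ satisfies $\deg D_g\le B\langle D_g\rangle^\gamma$ almost everywhere.*

Assumptions 1 and 2 always hold with $\alpha=\gamma=0$. Define

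$$\rho_n(x)=\Big(\frac x{n^2}\Big)^{\frac1{2-\alpha}}+\frac xn\Big(\frac x{n^2}\Big)^{\frac{\alpha\gamma}{2-\alpha}}+\Big(\frac xn\Big)^{\frac1{1-\gamma}}.$$

**Theorem 5.** (MINIMAX RATES)

*(i) Suppose that $g^*\in\mathcal G$ and that Assumptions 1 and 2 hold. Then $\mathbb E\Lambda(\widehat g_n)\le C'\rho_n(V\log n)$, and $\Lambda(\widetilde g_n)\le C'\rho_n(H)$ with probability at least $1-\delta$. The constant $C'$ depends only on $h,B,\gamma$.*

*(ii) For all $\alpha\in[0,1]$, $\gamma\in[0,1)$ and $1\le V\le n$, there are a law $\mu$ and a class of VC dimension at most $V$ with the following property. For every procedure $\bar g$, some $\eta$ satisfies the hypotheses of (i) with $h=1$, $B=10$, and*
$$\mathbb P\{\Lambda(\bar g)\ge\rho_n(V)/160\}\ge1/10.$$

For fixed $V$, the minimax rate is therefore $n^{-\beta}$ up to logarithms, where

$$\beta=\min\Big\{\frac2{2-\alpha},\ 1+\frac{2\alpha\gamma}{2-\alpha},\ \frac1{1-\gamma}\Big\}.$$

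ERM attains it without knowing $\alpha$ or $\gamma$. We have $\beta>1$ exactly when $\alpha\gamma>0$. For $\alpha>0$, the exponent equals that of $n^2$ independent pairs if and only if $\gamma\ge1/2$.

As an illustration, consider rules $g(x,x')=\mathbb I\{x-x'\in S_g\}$ on $\mathbb R^q$, with $g^*\in\mathcal G$. Suppose that $\mu$ has a density bounded by $a$, and that all the $S_g$ lie in a region where $X_1-X_2$ has density at least $a'>0$. Then

$$\deg D_g\le a\,\mathrm{Leb}(S_g\triangle S_{g^*})\le(a/a')\langle D_g\rangle,$$

so Assumption 2 holds for every $\gamma$. This covers the Mahalanobis rules $\mathbb I\{(x-x')^\top\Sigma(x-x')\le1\}$, with the eigenvalues of $\Sigma$ bounded away from zero, under any bounded, continuous and positive density. Up to logarithms, ERM then learns at the rate $n^{-4/3}$ when $\alpha=1/2$, and $n^{-2}$ when $\alpha=1$.

## 4 Technical Proofs

Since $H\ge1$, dividing $\delta$ by a constant changes only the constants in the lemmas. We may thus apply a bounded number of them together, with total failure probability $\delta$.

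### 4.1 Proof of Lemma 2

We need three auxiliary results, established in Sections 4.2 to 4.4. The first extracts a part of a kernel with small degrees.

**Lemma 6.** (DEGREE CAPPING) *For every kernel $F$ with values in $[0,1]$ and every $\tau>0$, there are a kernel $0\le f\le F$ and a set $A$ such that $\deg f\le\tau$ almost everywhere and $\langle f\rangle\ge\tau\mu(A)+\langle F\rangle_A$.*

Kernels with small degrees have a light lower tail, even after nodes are deleted.

**Lemma 7.** *Let $f$ be a kernel with values in $[0,1]$ and $\deg f\le\tau$ almost everywhere, where $\tau\ge1/n$. For $\delta'\in(0,1)$, with probability at least $1-\delta'$, for all $I$,*
$$\langle f\rangle\le1.1\,U_I(f)+C\frac\tau n\big(|I|+\log(2/\delta')\big).$$

Finally, deleting a few nodes makes the class finite.

**Lemma 8.** (DISCRETIZATION) *There are a deterministic set $\mathcal G_0\subset\mathcal G$ with $\log|\mathcal G_0|\le CV\log n$ and a map $\pi:\mathcal G\to\mathcal G_0$ with $d(g,\pi g)\le n^{-4}$ for which the following holds. With probability at least $1-\delta$, every $g\in\mathcal G$ has a set $I_g$ of at most $CH$ nodes such that $g=\pi g$ on all sample pairs avoiding $I_g$.*

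Apply Lemma 6 to $WD_g$ for each $g\in\mathcal G_0$ and each $\tau$ in the grid $\{2^j/n:0\le j\le\lceil2\log_2n\rceil\}$. This gives at most $e^{CH}$ deterministic pairs $(f,A)$. Apply Lemma 7 to all of them with a union bound, and intersect with the event of Lemma 8.

Given $g\in\mathcal G$ and $I$, put $L=H+|I|$ and $y=U_I(WD_g)\le1$. The pair $(f,A)$ attached to $(\pi g,\tau)$ satisfies $U_{I\cup I_g}(f)\le y$. Therefore, for a universal $C_*\ge1$,

$$\tau\mu(A)+\langle WD_{\pi g}\rangle_A\le1.1\,y+C_*\tau L/n.\tag{4}$$

Choose the smallest $\tau$ in the grid for which $C_*\tau L/n\ge y/20$; the largest grid point qualifies. Then (4) gives $\mu(A)\le23C_*L/n$. By minimality, either $\tau=1/n$ or $C_*\tau L/n<y/10$. In both cases, (4) gives

$$\langle WD_{\pi g}\rangle_A\le1.2\,y+C_*L/n^2.$$

Replacing $\pi g$ by $g$ costs at most $n^{-4}$. $\square$

### 4.2 Proof of Lemma 6

This is a continuous form of the classical fact that the endpoints of a maximal matching cover all edges.

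The kernels with $0\le f\le F$ and $\deg f\le\tau$ almost everywhere form a nonempty, closed, bounded, convex subset of $L^2(\mu\otimes\mu)$. By weak compactness, one of them maximizes $\langle f\rangle$. Choose a version with $0\le f\le F$ everywhere, and let $A=\{\deg f\ge\tau\}$.

For $s\in(0,1)$ and $Q=\{\deg f\le\tau-s\}$, the kernel $f+s(F-f)\mathbb I_{Q\times Q}$ is admissible. Maximality forces $f=F$ almost everywhere on $Q\times Q$. Letting $s\downarrow0$, the same holds on $A^c\times A^c$. Hence

$$\langle f\rangle=\int_A\deg f\,d\mu+\int_{A^c}\deg f\,d\mu\ge\tau\mu(A)+\langle F\rangle_A.\qquad\square$$

### 4.3 Proof of Lemma 7

We adapt the argument of Janson (1990) to a Poisson sample. Extend $(X_i)$ to an infinite i.i.d. sequence. Independently, let $M$ be Poisson with mean $n$, and let the $\zeta_i$ be i.i.d. Bernoulli with mean $p=0.99$. The points $X_i$ with $i\le M$ and $\zeta_i=1$ form a Poisson process $\Pi$ of intensity $pn\mu$. Let

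$$S=\sum_{i<j\le M}\zeta_i\zeta_jf(X_i,X_j),\qquad \varphi(\lambda)=\mathbb Ee^{-\lambda S}.$$

Adding two points $x,y$ to $\Pi$ increases $S$ by

$$R_{x,y}=f(x,y)+\sum_{z\in\Pi}\big(f(x,z)+f(y,z)\big),$$

and $\mathbb ER_{x,y}\le1+2n\tau\le3n\tau$ for almost all $(x,y)$. The multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) reads

$$-\varphi'(\lambda)=\frac{p^2n^2}2\iint f(x,y)\,\mathbb E\big[e^{-\lambda S}e^{-\lambda R_{x,y}}\big]\,\mu(dx)\mu(dy).$$

Bounded decreasing functions of a Poisson process are nonnegatively correlated (the Harris–FKG inequality; ibid., Theorem 20.4). Together with Jensen's inequality, this bounds the inner expectation from below by $\varphi(\lambda)e^{-3\lambda n\tau}$. Integrate up to $\lambda_0=1/(100n\tau)$. Since $p^2e^{-0.03}\ge1/1.1$, we obtain

$$\log\varphi(\lambda_0)\le-\frac{\lambda_0n^2}{2}\,\frac{\langle f\rangle}{1.1}.$$

Now condition on $X_1,\dots,X_n$. For any $I$, the event that $M\le n$ and $\zeta_i=0$ for all $i\in I$ has probability at least $\frac12100^{-|I|}$. On this event, $S\le n^2U_I(f)/2$. Thus

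$$\mathbb E\big[e^{-\lambda_0S}\mid X_1,\dots,X_n\big]\ge\tfrac12\max_I100^{-|I|}e^{-\lambda_0n^2U_I(f)/2}.$$

By Markov's inequality, the left-hand side is at most $\varphi(\lambda_0)/\delta'$ with probability at least $1-\delta'$. Taking logarithms gives the claim. $\square$

### 4.4 Proof of Lemma 8

By Haussler (1995), $\mathcal G$ contains an $s$-net for $d$ of size at most $e(V+1)(2e/s)^V$. Take $s=1/(2n^4)$, and let $\pi g$ be a nearest net point. The sets $\{g\ne\pi g\}$ form a family $\mathcal D$ of sets of measure at most $s$. By Sauer's lemma, $\mathcal D$ has at most $(n^4+1)^{2V}\le n^{10V}$ traces on $n^4$ points.

We use a ghost sample, as in Vapnik and Chervonenkis (1971). For $r\le n/2$, let $p_r$ be the probability that some member of $\mathcal D$ contains all of $r$ independent points drawn from $\mu\otimes\mu$. Complete these points to an i.i.d. sample of size $n^4$. A given member of $\mathcal D$ misses all the new points with probability at least $1/2$. Hence the index set $\{1,\dots,r\}$ is a trace with probability at least $p_r/2$. By exchangeability,

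$$\binom{n^4}r\frac{p_r}2\le n^{10V}.$$

There are at most $\binom{n^2}r$ ways to choose $r$ disjoint pairs of sample nodes, and disjoint pairs are independent. The probability that some member of $\mathcal D$ contains $r$ disjoint sample pairs is thus at most

$$2n^{10V}\binom{n^2}r\Big/\binom{n^4}r\le2n^{10V-2r}.$$

This bound is trivially valid for $r>n/2$ as well, and it is at most $\delta$ for $r=5V+\lceil\log(2/\delta)\rceil$. Outside this event, let $I_g$ consist of the endpoints of a maximal family of disjoint sample pairs on which $g\ne\pi g$. Then $|I_g|\le2r\le CH$. $\square$

### 4.5 Proof of Lemma 3

Condition on the features. The signs $\xi_{i,j}=1-2\ell_{g^*}(i,j)$ are independent with means $w(X_i,X_j)$. With $a=D_g-D_{g_0}$, we have $\ell_g-\ell_{g_0}=a\xi$ and $a^2=\mathbb I\{g\ne g_0\}$. By Sauer's lemma, there are at most $2n^{2V}$ arrays of the form

$$\phi=\pm\lambda a(\xi-w)-\lambda^2a^2/2 .$$

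Hoeffding's lemma gives $\mathbb Ee^{\phi_{i,j}}\le1$. Let the $\zeta_i$ be independent Bernoulli variables with mean $1/2$, and set

$$Y_\phi=\mathbb E_\zeta\exp\Big(\sum_{i<j}\zeta_i\zeta_j\phi_{i,j}\Big).$$

Then $\mathbb EY_\phi\le1$. With probability at least $1-\delta$, all the $Y_\phi$ are therefore at most $2n^{2V}/\delta$. On the other hand, restricting to the event $\{\zeta_i=0\text{ for all }i\in I\}$ and applying Jensen's inequality gives

$$Y_\phi\ge2^{-|I|}\exp\big(n^2U_I(\phi)/8\big).$$

Hence $U_I(\phi)\le C(H+|I|)/n^2$ for all $\phi$ and $I$. Divide by $\lambda$. $\square$

### 4.6 Proof of Theorem 1

Apply Lemma 3 with reference rule $g^*$ and $\lambda=t/50$. Since $tD_g\le F_{g,t}$ and $0\le F_{g,t}-wD_g\le N_t$, we get, for all $g\in\mathcal G$ and all $I$,

$$\big|U_I(\ell_g-\ell_{g^*})-U_I(F_{g,t})\big|\le0.01\,U_I(F_{g,t})+U_I(N_t)+C\frac{H+|I|}{n^2t}.\tag{5}$$

Take $I=\emptyset$. For any $g\in\mathcal G$, the inequality $U(\ell_{\widehat g_n})\le U(\ell_g)$ yields

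$$0.99\,U(F_{\widehat g_n,t})\le1.01\,U(wD_g)+2.01\,U(N_t)+Cb/t.$$

Lemma 2 with $W=\max(w,t)$ now gives (3). The last assertion follows from $\mathbb EU(wD_g)\le\Lambda(g)$ and $\mathbb EU(N_{t_n})\le t_n\Phi(t_n)\le\varepsilon_n$. $\square$

### 4.7 Proof of Theorem 4

We use three further lemmas. The first is a case of the deletion method of Janson and Ruciński (2004).

**Lemma 9.** (DELETION) *Let $f\ge0$ be a bounded kernel and $r\ge1$ an integer. With probability at least $1-1.05^{-r}$, some $I$ with $|I|\le2r$ satisfies $U_I(f)\le1.05\langle f\rangle$.*

*Proof.* We may assume that $\langle f\rangle>0$ and $2r<n$. Let $Y$ be the sum, over ordered $r$-tuples of disjoint pairs, of the product of the corresponding values of $2f/n^2$. Independence gives $\mathbb EY\le\langle f\rangle^r$. If no suitable $I$ exists, summing over one pair at a time gives $Y>(1.05\langle f\rangle)^r$. Apply Markov's inequality. $\square$

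The second is deterministic. Given $g_0\in\mathcal G$, let $g_l$ attain the outer maximum in $\Psi_l(g_0)$, and put $\mathcal S=\{g_0,g_1,g_2,\widetilde g_n\}$.

**Lemma 10.** (COMPARISON) *Let $|I_0|\le k$, and call $K$ admissible if $K\supset I_0$ and $|K|\le3k$. Suppose that arrays $f_g\ge0$, numbers $c_K$ and a number $\nu\ge0$ satisfy*
$$|U_K(\ell_g)-c_K-U_K(f_g)|\le0.01\,U_K(f_g)+\nu$$
*for all $g\in\mathcal S$ and all admissible $K$. Then each $g\in\mathcal S$ has an admissible $K$ with $U_K(f_g)\le1.55\,U_{I_0}(f_{g_0})+5\nu$.*

*Proof.* Let $z=U_{I_0}(f_{g_0})$. The claim is clear for $g_0$. In $\Psi_l(g_0)$, choose $I=I_0$ against the competitor $g_l$, let $J_l$ be a maximizing set, and put $y_l=U_{I_0\cup J_l}(f_{g_l})$. Since $g_0$ is itself a possible competitor,

$$0\le\Psi_l(g_0)\le1.01z-0.99y_l+2\nu .$$

Hence $y_l\le1.03z+2.1\nu$, which settles $g_1$ and $g_2$.

Let $y$ be the minimum of $U_K(f_{\widetilde g_n})$ over admissible $K$. Use the competitor $g_0$ with $J=I_0$ in $\Psi_1(\widetilde g_n)$, and the competitor $g_1$ with $J=I_0\cup J_1$ in $\Psi_2(\widetilde g_n)$. Whatever $I$ is, $I\cup J$ is admissible. Deleting more nodes decreases the sum of a nonnegative array, so

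$$\Psi_1(\widetilde g_n)\ge0.99y-1.01z-2\nu,\qquad\Psi_2(\widetilde g_n)\ge0.99y-1.01y_1-2\nu .$$

As $\widetilde g_n$ minimizes $\Psi_1+\Psi_2$, we get $1.98y\le3.03z+0.02y_1+8\nu$. Thus $y\le1.55z+5\nu$. $\square$

The third is Le Cam's two-point bound. The idea of matching an upper bound with the hardest two-point subproblem goes back to Donoho and Liu (1991).

**Lemma 11.** (TWO POINTS) *Let $w'$ be a kernel with values in $[0,1]$, let $g',g''$ be rules, and put $E=\mathbb I\{g'\ne g''\}$. Suppose that $\eta'=\frac12+w'(g'-\frac12)$ and $\eta''=\frac12+w'(g''-\frac12)$ belong to $\mathcal N$. If some $A$ satisfies $m\mu(A)\le1/4$ and $m^2\langle w'^2E\rangle_A\le1/16$, then $\langle w'E\rangle\le4\mathcal M_m$.*

*Proof.* Given $m$ nodes, the two laws of the labels have squared Hellinger affinity $\prod_{i<j}(1-w'^2E)(X_i,X_j)$. Their total variation distance is therefore at most $\big(\sum_{i<j}(w'^2E)(X_i,X_j)\big)^{1/2}$. Separating the event that some node falls in $A$, the two laws of the data are within total variation

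$$m\mu(A)+m\langle w'^2E\rangle_A^{1/2}\le1/2.$$

For every rule, the two excess risks sum to at least $\langle w'E\rangle$. For every procedure, the two expected excess risks thus sum to at least $\langle w'E\rangle/2$. $\square$

We now prove the theorem in five steps.

**Step 1: the good event.** Write $t=t_n$. Fix $\sigma\in(0,b]$ and $g_0\in\mathcal G$ with $\Lambda_0:=\Lambda(g_0)\le\Lambda^*+\sigma$. We work on the intersection of the following events, all of which concern the uncorrupted data:

- Lemma 2 for $W=\max(w,t)$ and for $W=w$;
- inequality (5) and, if $\mathcal M_m>0$, Lemma 3 for $g_0$ and $\lambda=b/\mathcal M_m$;
- Lemma 8;
- Lemma 9, with $r=\lceil CH\rceil$, for $wD_{g_0}$, for $N_t$, and for all $\mathbb I\{g\ne g_0\}$ with $g\in\mathcal G_0$.

This intersection has probability at least $1-\delta$. Let $I_0$ be the union of the corrupted nodes, the deletion sets of $wD_{g_0}$ and $N_t$, and, for each $g\in\mathcal S$, the set $I_g$ and the deletion set of $\mathbb I\{\pi g\ne g_0\}$. Then $|I_0|\le C_0H$ for a universal $C_0$ that does not depend on $k$. This fixes $C_0$. For all $g\in\mathcal S$,

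$$\begin{gathered}U_{I_0}(wD_{g_0})\le1.05\Lambda_0,\qquad U_{I_0}(N_t)\le1.05\varepsilon_n,\\ U_{I_0}(\mathbb I\{g\ne g_0\})\le1.05\big(d(g,g_0)+n^{-4}\big).\end{gathered}\tag{6}$$

For admissible $K$, the sums $U_K$ are unaffected by the corruption.

**Step 2: proof of (i).** By (5) and (6), Lemma 10 applies with $f_g=F_{g,t}$, $c_K=U_K(\ell_{g^*})$ and $\nu=C\varepsilon_n$. Moreover, $U_{I_0}(F_{g_0,t})\le1.05(\Lambda_0+\varepsilon_n)$. Now apply Lemma 2, noting that $1.2\times1.55\times1.05<1.96$ and $\sigma\le b\le\varepsilon_n$. Each $g\in\mathcal S$ has a set $A_g$ with

$$\mu(A_g)\le C_1H/n,\qquad\langle F_{g,t}\rangle_{A_g}\le1.96\Lambda^*+C_1\varepsilon_n .\tag{7}$$

This proves (i), and also the bound $H/n$ in (ii).

We take $C_1$ large enough that every set given by Lemma 2 with $|I|\le3k$ has measure at most $C_1H/n$. Call $A$ *small* if $\mu(A)\le2C_1H/n$. We require $c\le1/(8C_1)$, so that $m\mu(A)\le1/4$ for small sets.

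**Step 3: when the approximation error dominates.** Suppose that $\Lambda_A(\widetilde g_n)\le2\Lambda^*$ for some small $A$. In Lemma 11, take $w'=w$ and $g'=g^*$, and let $g''$ equal $g^*$ on $A^c\times A^c$ and $\widetilde g_n$ elsewhere. Then $\eta'=\eta$, and $\eta''$ has the same noise profile. Under $\eta''$, the rule $\widetilde g_n\in\mathcal G$ has excess risk $\Lambda_A(\widetilde g_n)\le2\Lambda^*$. Both functions thus belong to $\mathcal N$, and the lemma gives

$$\Lambda(\widetilde g_n)-\Lambda_A(\widetilde g_n)\le4\mathcal M_m,$$

which proves (ii) in this case. From now on, we may assume that

$$\Lambda_A(\widetilde g_n)>2\Lambda^*\quad\text{for every small }A.\tag{8}$$

Combined with (7), this gives $\Lambda^*\le25C_1\varepsilon_n$.

**Step 4: the rules of $\mathcal S$ are hard to tell apart.** Let $g\in\mathcal S$ and let $A\supset A_g$ be small. Put $E=\mathbb I\{g\ne g_0\}$ and $v=\langle E\rangle_A$. Since $tE\le F_{g,t}+F_{g_0,t}$ and $\langle F_{g_0,t}\rangle\le\Lambda_0+\varepsilon_n$, inequality (7) gives $tv\le\kappa\varepsilon_n$ for a universal $\kappa\ge1$. Equivalently, $v\le\kappa b/t^2$. This fixes $\kappa$, and we further require $\kappa c^2\le1/16$.

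Let $s=\min\{1,\sqrt{\kappa b/v}\}$, with $s=1$ if $v=0$, and note that $s\ge t$. Let $w'=s$ on $\{E=1\}\cap(A^c\times A^c)$ and $w'=1$ elsewhere. Take $g'=g$ and $g''=g_0$ in Lemma 11. Both link functions have approximation error zero, and their noise profile at $x\in(0,1]$ is $v\,\mathbb I\{x>s\}$.

If $t<x\le1$, the maximality of $t$ gives $\Phi(x)\ge\Phi(x')>b/x'^2$ for all $x'\in(t,x]$. Hence $\Phi(x)\ge b/t^2\ge v/\kappa$, and both link functions belong to $\mathcal N$. Furthermore,

$$m^2\langle w'^2E\rangle_A=m^2s^2v\le\kappa m^2b\le\kappa c^2\le1/16.$$

With $\psi(x)=\min\{x,\sqrt{bx}\}$, we have $sv\ge\psi(v)$. Lemma 11 therefore yields

$$\big(\langle E\rangle-\langle E\rangle_A\big)+\psi(v)\le4\mathcal M_m.\tag{9}$$

Since $\psi$ is 1-Lipschitz, the quantity $\bar d=\max_{g\in\mathcal S}d(g,g_0)$ satisfies $\psi(\bar d)\le4\mathcal M_m$.

**Step 5: a localized comparison.** If $\bar d\le b$, then $\Lambda(\widetilde g_n)\le\Lambda_0+\bar d\le\Lambda^*+\sigma+4\mathcal M_m$.

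Otherwise, $b\le\sqrt{b\bar d}\le4\mathcal M_m$. By (6), for $g\in\mathcal S$ and admissible $K$,

$$U_K(\mathbb I\{g\ne g_0\})\le3\bar d\le48\mathcal M_m^2/b.$$

Lemma 3 with $\lambda=b/\mathcal M_m$ then shows that Lemma 10 applies with

$$f_g=wD_g,\qquad c_K=U_K(\ell_{g_0}-wD_{g_0}),\qquad\nu=C\mathcal M_m.$$

By (6) and Lemma 2 with $W=w$, some $A'$ with $\mu(A')\le C_1H/n$ satisfies

$$\Lambda_{A'}(\widetilde g_n)\le1.96\Lambda_0+C\mathcal M_m.$$

Together with (8), this forces $\Lambda_0\le C(\mathcal M_m+\sigma)$. Finally, use (9) for $g=\widetilde g_n$ and the small set $A=A'\cup A_{\widetilde g_n}$. Since $wD_{\widetilde g_n}\le wD_{g_0}+E$,

$$\Lambda(\widetilde g_n)\le\Lambda_{A'}(\widetilde g_n)+\Lambda_0+\big(\langle E\rangle-\langle E\rangle_A\big)\le C(\mathcal M_m+\sigma).$$

For every $\sigma\in(0,b]$, we have proved that (i) and (ii) hold with probability at least $1-\delta$, with an extra term $C\sigma$ in (ii). These events decrease as $\sigma\downarrow0$, and the theorem follows. $\square$

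### 4.8 Proof of Theorem 5

**Upper bounds.** Let $g\in\mathcal G$ and $\mu(A)\le u$. Put $r=\langle F_{g,t_n}\rangle_A$, $v=\langle D_g\rangle_A\le r/t_n$ and $z=\langle D_g\rangle-v$. Assumption 2 gives $z\le2Bu(v+z)^\gamma$. If $z\le v$, then $z\le4Buv^\gamma$. If $z>v$, then $z\le(4Bu)^{1/(1-\gamma)}$. Therefore

$$\Lambda(g)\le r+4Bu\,(r/t_n)^\gamma+(4Bu)^{1/(1-\gamma)}.\tag{10}$$

For $\widetilde g_n$, insert Theorem 4(i) and (2), with $u=CH/n$.

For $\widehat g_n$, take $\delta=n^{-2}$, so that $H\le3V\log n$. The claim is trivial if this $H$ exceeds $n$. Otherwise, Theorem 1 bounds $r$ by a variable of mean at most $C\varepsilon_n$, outside an event of probability $n^{-2}$. The right-hand side of (10) is increasing and concave in $r$, so Jensen's inequality and (2) give the result.

**Lower bound.** Set $x=V/n^2$ and

$$u=\frac V{8n},\qquad v=\frac14x^{\frac\alpha{2-\alpha}},\qquad t=x^{\frac{1-\alpha}{2-\alpha}},\qquad\Delta=\max\Big\{v^\gamma,\Big(\frac Vn\Big)^{\frac\gamma{1-\gamma}}\Big\}.$$

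A node has three independent features: a type, which is *hub* with probability $u$ and *ordinary* otherwise; a uniform angle $\theta\in\mathbb R/\mathbb Z$; and a uniform vector $a\in\mathbb F_2^V$. For $\omega\in\mathbb F_2^V$, define $g_\omega$ as follows.

- For a hub $(\theta,a)$ and an ordinary node $(\theta',a')$ with $\theta+\theta'\in[0,\Delta)$, let $g_\omega=\omega\cdot a$.
- For two ordinary nodes with $\theta+\theta'\in[0,v)$, let $g_\omega=\omega\cdot(a+a')$.
- On all other pairs, let $g_\omega=0$.

The class has $2^V$ members, so its VC dimension is at most $V$. Let $w=t$ on pairs of the second kind and $w=1$ elsewhere, and put $\eta_\omega=\frac12+w(g_\omega-\frac12)$.

We have $\Phi(s)\le v\,\mathbb I\{s>t\}$ on $(0,1]$. If $\alpha<1$, then $v\le t^{\alpha/(1-\alpha)}$, and if $\alpha=1$, then $t=1$. Hence Assumption 1 holds with $h=1$. For $\omega\ne\omega'$,

$$d(g_\omega,g_{\omega'})=u(1-u)\Delta+\frac{(1-u)^2v}2\ge\frac1{10}\Big(\frac Vn\Delta+v\Big).$$

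Since $v\le\Delta$, all degrees of $\mathbb I\{g_\omega\ne g_{\omega'}\}$ are at most $\Delta$. Whichever term defines $\Delta$, the last display gives $\Delta\le(10\,d(g_\omega,g_{\omega'}))^\gamma$. Hence Assumption 2 holds with $B=10$. The same computation with weights gives

$$\langle w\,\mathbb I\{g_\omega\ne g_{\omega'}\}\rangle\ge\frac1{10}\Big(\frac Vn\Delta+tv\Big)\ge\frac{\rho_n(V)}{80}.$$

A rule with excess risk below $\rho_n(V)/160$ therefore identifies $\omega$.

Let $\omega$ be uniform. The features are independent of $\omega$, and the labels are independent given $\omega$ and the features. The labels at a hub are determined by one bit of information about $\omega$. Each label of the second kind has Kullback–Leibler divergence at most $t^2$ from a fair coin. The mutual information between $\omega$ and the data is thus at most

$$nu\log2+\frac{n^2}2vt^2=\frac V8(1+\log2)<\frac V4 .$$

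By Fano's inequality, identifying $\omega$ with error probability at most $1/10$ requires information at least $0.9V\log2-0.33>V/4$. The claim follows. $\square$

## 5 Conclusion

In graph reconstruction, the dependence between pairs costs only a set of nodes of probability $O(V\log n/n)$. This accounts for the rate in (1) and leads to a remainder that matches the difficulty of each problem. Two questions are left open. Our upper and lower bounds differ by a factor $H$ in the number of nodes in Theorem 4, and by logarithms in Theorem 5. Also, we have not addressed how to compute the trimmed rule efficiently.

## References

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Stat.*, 39(5):2766–2794.

Biau, G. and Bleakley, K. (2006). Statistical inference on graphs. *Statistics & Decisions*, 24:209–232.

Clémençon, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Stat.*, 36(2):844–874.

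Coregliano, L. N. and Malliaris, M. (2024). High-arity PAC learning via exchangeability. arXiv:2402.14294.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Stat.*, 19(2):633–667.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69(2):217–232.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30.

Holzman, R., Moran, S., and Shlimovich, A. (2026). Uniform laws of large numbers in product spaces. arXiv:2603.24493.

Janson, S. (1990). Poisson approximation for large deviations. *Random Structures & Algorithms*, 1(2):221–229.

Janson, S. and Ruciński, A. (2004). The deletion method for upper tail estimates. *Combinatorica*, 24(4):615–640.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

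Lecué, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. *Ann. Stat.*, 48(2):906–931.

Li, S. and Liu, Y. (2021). Learning rates for nonconvex pairwise learning. arXiv:2111.05232.

Massart, P. and Nédélec, E. (2006). Risk bounds for statistical learning. *Ann. Stat.*, 34(5):2326–2366.

Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

Papa, G., Bellet, A., and Clémençon, S. (2016). On graph reconstruction via empirical risk minimization: fast learning rates and scalability. In *NIPS*, pages 694–702.

Tsybakov, A. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Stat.*, 32(1):135–166.

Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2):264–280.

Wang, Y., Wang, Y., Liu, X., and Pu, J. (2018). On the ERM principle with networked data. In *AAAI*. arXiv:1711.04297.
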